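\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\nrm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{The Min-Max Complexity of Finding\\ Goldstein Stationary Points of Convex Functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to numerical constants, how many exact subgradients a randomized algorithm needs in high dimension to find a $(\delta,\eps)$-Goldstein stationary point of a convex, $G$-Lipschitz function that has a minimizer of norm at most $B$. The answer is
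\[
\frac{G^2}{\eps^2}\left(\log\frac{B}{\delta}+\log_+^2\frac{\eps B}{G\delta}\right).
\]
Both the lower bound and the algorithm are new. Getting within distance $\delta$ of an $\eps$-stationary point instead takes order $(G/\eps)^2\log^2(B/\delta)$ queries, so the two standard notions of non-smooth stationarity have different complexities even for convex functions.
\end{abstract}

\section{Introduction}

The oracle complexity of making the \emph{value} of a convex Lipschitz function small has long been known, and in high dimension the subgradient method attains it \citep{ny83}. Much less is known about making its \emph{subgradients} small. No finite number of queries guarantees a point that itself has a small subgradient \citep{ks22}, so the goal must be relaxed. The standard relaxation, due to \citet{goldstein77} and \citet{zhang20}, asks for a ball of radius $\delta$ in which some convex combination of subgradients has norm at most $\eps$.

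For non-convex $G$-Lipschitz functions with initial suboptimality $\Delta$, this problem has been studied intensively \citep{zhang20,davis22,jordan23}. The algorithm of \citet{cutkosky23} uses $O(\Delta G^2/(\delta\eps^3))$ queries, and \citet{kornowski26} recently gave a matching lower bound.

The convex case has remained open. \citet{ks22} gave an algorithm that uses $\tilde O((G/\eps)^2(B/\delta)^{2/3})$ queries, where $B$ bounds the distance to a minimizer. For $G=\Delta=1$ they proved two separate lower bounds, $\Omega(1/\eps^2)$ and $\Omega(\sqrt{\log(1/\delta)})$. \citet{dy26} obtain a lower bound of the first kind under constraints. A different route to upper bounds is the recursive regularization of \citet{az18}, which \citet{dd18} applied to non-smooth convex functions. Their guarantee is polynomial in $B/\delta$. However, in smooth stochastic problems the same recursion loses only three logarithms \citep{foster19}, which makes $(G/\eps)^2\log^3(B/\delta)$ the natural benchmark to beat. \citet{foster19} also show that one logarithm is necessary in their setting, but their argument is a reduction from noisy binary search and needs the noise. With exact subgradients, the known lower bounds do not even say whether the costs of small $\eps$ and of small $\delta$ add or multiply.

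In this paper we settle the convex case. The costs multiply, and the dependence on $\delta$ changes at $\delta=\eps B/G$. Above this radius the complexity has one logarithmic factor, and below it a squared logarithm appears. Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:upper} gives an algorithm that matches it.

The lower bound rests on an idea that \citet{wbss21} developed for distributed optimization with intermittent communication. In their hard instance the coordinates must be discovered in order, and every link of this chain has a small bounded slope. Because the slope is small, the oracle can afford to conceal the next link for many queries, using its variance budget and the random masking of \citet{arjevani23}. Our oracle has no noise, but we show that the Lipschitz budget can be spent in the same way. This requires a new chain with bounded slopes, and a form of concealment that cannot be undone by averaging subgradients over a ball.

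The algorithm explains why concealment is harder against Goldstein stationarity. It displaces its queries within the ball so that every change in the answers uses up part of the Lipschitz budget. Section~\ref{sec:models} shows that this saving is impossible with noisy subgradients and discusses other changes to the model.

\section{Setting and Notation}

We consider convex, $G$-Lipschitz functions $F:\R^d\to\R$ that have a minimizer of norm at most $B$. Norms are Euclidean unless marked, $\log_+x=\max\{\log x,0\}$, $[n]=\{1,\dots,n\}$, $\be_t$ is the $t$th basis vector, and $\one$ is the all-ones vector.

\begin{definition}
A point $x$ is \emph{$(\delta,\eps)$-Goldstein stationary} if the convex hull of $\bigcup_{\nrm{y-x}\le\delta}\partial F(y)$ contains a vector of norm at most $\eps$. It is \emph{$(\delta,\eps)$-near-stationary} if the union itself contains such a vector.
\end{definition}

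Near-stationarity is the stronger requirement. Algorithms may be randomized, they know $G,B,\delta,\eps$, and their guarantees must hold in every dimension. Our upper bounds use one arbitrary subgradient per query and no function values. Our lower bounds hold for any \emph{local} oracle, meaning one whose answer at $x$ is the same for any two functions that agree near $x$. Such an oracle may return the value and the whole subdifferential. We write
\[
T_{\rm gold}=\frac{G^2}{\eps^2}\left(\log\frac B\delta+\log_+^2\frac{\eps B}{G\delta}\right),
\qquad
T_{\rm near}=\frac{G^2}{\eps^2}\log^2\frac B\delta .
\]

\section{The Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are numerical constants $c,C>0$ such that the following holds whenever $\eps\le G/C$ and $\delta\le B/C$. In a dimension polynomial in $G/\eps$ and $B/\delta$, there is a distribution over convex, $G$-Lipschitz functions, each with a minimizer of norm at most $B$ and with $F(0)-\min F\le C\eps B$, on which any algorithm making at most $c\,T_{\rm gold}$ queries to a local oracle outputs a $(\delta,\eps)$-Goldstein stationary point with probability at most $1/10$. The same statement holds for near-stationarity with $T_{\rm near}$ in place of $T_{\rm gold}$.
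\end{theorem}

\noindent\textbf{Proof Sketch.}
We first build a convex chain $h$ on $n=J^2$ coordinates whose slopes all lie in $[0,1]$. Until the last coordinate is used, all of its subgradients have norm at least $1/8$, and this survives perturbations of size $e^{-O(J)}$. It has the form
\[
h(y)\approx\max_{\mu\ge0}\ \sum_{j\le J}\sum_{s\le n}\mu_{j,s}\,y_s+\Phi(\mu),
\]
so a subgradient is the vector of column sums of a $J\times n$ array $\mu$. The concave function $\Phi$ rewards one unit of mass in each row, at scale $4^{-j}$, and prefers early columns. Mass that is concentrated in a few columns also uses up the allowance of the later rows. As a result, all mass on undiscovered coordinates is best moved to the first of them, which makes $h$ a chain. A subgradient of small norm cannot be concentrated, so it must carry constant mass in most rows. Its $\ell_1$ norm is then of order $J$, and its Euclidean norm is at least of order $J/\sqrt n=1$.

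Next we conceal each link, replacing each coordinate of $h$ by a block of $m$ coordinates that must be found one at a time. The simplest way is to feed $h$ the maximum of each block. This keeps the Lipschitz constant, lengthens the chain to $J^2m$, and leaves subgradients of norm at least of order $1/\sqrt m$. Taking $m\approx G^2/\eps^2$ gives both squared logarithms.

For $\delta\ge\eps B/G$ this fails against Goldstein stationarity. A block maximum can be changed by moving a single coordinate, so one ball contains subgradients from unrelated parts of $h$. We therefore feed $h$ moving averages, which are stable under such moves, and conceal them with a separate term that cuts off the undiscovered coordinates. Raising an old coordinate could trigger the cut too early, so we add up to $J$ further terms that absorb raised coordinates. If one of these is unused, the subgradient still reflects $h$ at the center of the ball. If all are used, they contribute $\ell_1$ mass of order $J$ themselves. The extra terms multiply $G$ by $\sqrt J$, which leaves a lower bound of order $J\,G^2/\eps^2$. Appendices~\ref{app:framework}--\ref{app:lower} give the complete proof.

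\section{An Optimal Algorithm}\label{sec:upper}

In describing the algorithm we divide $F$ and $\eps$ by $G$, so that $G=1$. The algorithm keeps a center $x$, a stepsize $\eta$, and a table whose $i$th entry holds a subgradient $g_i$ and an offset $p_i$. Let $\bar g$ be the current average of the $g_i$. There are two operations.

\begin{itemize}
\item To \textbf{refresh} entry $i$, replace $g_i$ by a subgradient at $x+p_i-\eta\bar g$.
\item To run a \textbf{stage} with parameter $\lambda\ge0$, first halve $\eta$. With the new $\eta$, set
\begin{equation}\label{eq:stage}
x\leftarrow x-\tfrac32\eta\bar g,\qquad p_i\leftarrow p_i+\tfrac12\lambda\eta g_i\quad\text{for all }i.
\end{equation}
Then perform three times as many refreshes as there are entries, each at an independent, uniformly random index.
\end{itemize}

Let $\kappa=4608$, $M=\lceil10^6/\eps^2\rceil$, and $\eta_0=10^6B/\eps$. Let $K_1\le K$ be the smallest non-negative integers with $2^{-K_1}\eta_0\le\delta/\eps^2$ and $2^{-K}\eta_0\le\delta/(2\eps)$, and let $M_1=(K_1+1)M$. The algorithm is as follows.

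\begin{enumerate}
\item Run $M_1$ steps of the subgradient method from $0$ with stepsize $\eta_0/M_1$, and store the $M_1$ subgradients in the table. Set $x=0$, $\eta=\eta_0$, and all $p_i=0$.
\item Run $K_1$ stages with $\lambda=0$.
\item Replace the table by $M$ independent, uniformly chosen entries of it.
\item Run $K-K_1$ stages with $\lambda=\kappa/M$.
\item Refresh every entry once, and output $x$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Let $\eps\le G$ and $\delta\le B/2$. Let $F$ be convex and $G$-Lipschitz, and suppose that $F(u)-\inf F\le\eps B$ for some $u$ with $\nrm u\le B$. The algorithm makes $O(T_{\rm gold})$ queries, and its output is $(\delta,\eps)$-Goldstein stationary with probability at least $19/20$. If $K_1$ is replaced by $K$, it makes $O(T_{\rm near})$ queries, and its output is $(\delta,\eps)$-near-stationary with probability at least $19/20$.
\end{theorem}

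The proof is in Appendix~\ref{app:upper}. With $\lambda=0$, the method is a damped proximal point iteration \citep{rockafellar76} with shrinking stepsizes. Its subproblems are solved by randomized dual coordinate updates of the kind studied by \citet{ssz13} and \citet{lj13}. Each stage adds to $\nrm{\bar g}^2$ an error proportional to the mean squared change of the entries, divided by the table size. Running $K$ stages in this way requires a table of size $K/\eps^2$, and hence $K^2/\eps^2$ queries.

The offsets remove one factor of $K$. They move each entry's query point \emph{uphill} along its own subgradient, a step also used, for a different purpose, in sharpness-aware minimization \citep{foret21}. If $g\in\partial F(y)$ and $g'\in\partial F(y+\rho g)$ with $\rho>0$, then monotonicity gives
\[
\nrm{g'-g}^2\le\nrm{g'}^2-\nrm g^2 .
\]
The right side telescopes, and subgradient norms are bounded. We show that a version of this inequality survives the motion of the center, so all of Step~4 costs no more accuracy than a single stage of that size without offsets. The offsets have length of order $\eps^2\eta$, and they fit in the ball once $\eta\le\delta/\eps^2$. This is the source of the threshold $\delta=\eps B/G$.

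The two theorems also settle the problem under a bound on the initial suboptimality.

\begin{corollary}
For convex, $G$-Lipschitz functions with $F(0)-\inf F\le\Delta$, and for $G/\eps$ and $\Delta/(\eps\delta)$ larger than a numerical constant, the complexity of $(\delta,\eps)$-Goldstein stationarity is
\[
\Theta\left(\frac{G^2}{\eps^2}\left(\log\frac{\Delta}{\eps\delta}+\log_+^2\frac{\Delta}{G\delta}\right)\right).
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:upper} with $u=0$ and $B=\Delta/\eps$, and Theorem~\ref{thm:lower} with $B=\Delta/(C\eps)$. In this range, scaling $B$ by a constant changes $T_{\rm gold}$ by at most a constant factor.
\end{proof}

\section{Changing the Model}\label{sec:models}

\subsection{Noisy Subgradients}

Exact and stochastic subgradients give the same high-dimensional complexity for convex Lipschitz minimization \citep{ny83} and for non-convex Goldstein stationarity \citep{kornowski26}. Here they do not. At $\delta=\eps B/G$, for example, the next bound exceeds $T_{\rm gold}$ by a factor of order $\log(G/\eps)$.

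\begin{corollary}
Let $\eps\le G/C$ and $\delta\le B/C$. With an unbiased subgradient oracle of second moment at most $G^2$, finding a $(\delta,\eps)$-Goldstein stationary point with probability $1/2$ requires $\Omega(T_{\rm near})$ queries in the worst case.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:lower} with Lipschitz constant $C\eps$ gives instances on which $c'\log^2(B/\delta)$ exact queries succeed with probability at most $1/10$, for a numerical $c'>0$. Let $p=(C\eps/G)^2$. The oracle returns a subgradient divided by $p$ with probability $p$, and zero otherwise. Its second moment is at most $G^2$. By Markov's inequality, $T$ such queries can be simulated with $10pT$ exact queries, except with probability $1/10$. If $10pT\le c'\log^2(B/\delta)$, the success probability is thus at most $1/5$.
\end{proof}

\subsection{Low Dimension}

Any $x$ with $F(x)-\min F\le\delta\eps$ is near-stationary, as one sees by minimizing $F(y)+\eps\nrm{y-x}$ over $y$. Cutting-plane methods therefore need only $O(d\log(GB/(\delta\eps)))$ queries, which beats Theorem~\ref{thm:lower} for small $d$. We do not determine the complexity in intermediate dimensions.

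\subsection{Deterministic Algorithms}

Our algorithm uses randomness, although it can check its own success, because the queries of Step~5 form a certificate of Goldstein stationarity. We do not know whether a deterministic algorithm can attain $T_{\rm gold}$ for every $\delta$.

\appendix

\section{From Chains to Lower Bounds for Randomized Algorithms}\label{app:framework}

In this appendix, ``stationary'' refers to either notion, fixed throughout.

\begin{definition}\label{def:hard}
Let $T<N$, $r>0$, and $0<\theta\le\Lambda$. A convex, $\Lambda$-Lipschitz function $f:\R^N\to[0,\infty)$ with $f(-\one)=0$ and $f(0)\le1$ is \emph{$(T,r,\theta)$-hard with tolerance $\xi>0$} if:
\begin{enumerate}
\item[(a)] for each $t\in[N]$, $f(w)=f(w_1,\dots,w_t,0,\dots,0)$ on the set $O_t=\{w:|w_s|<\xi\text{ for all }s\ge t\}$;
\item[(b)] no point of $O_{T+1}$ is $(r,\theta)$-stationary for $f$.
\end{enumerate}
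\end{definition}

Since $O_t$ is open and convex, (a) holds if every subgradient at every point of $O_t$ is supported on $[t]$. The next lemma uses the random rotation argument of \citet{ws16} and \citet{carmon20}. Distant queries are handled by taking a maximum with a multiple of the norm, as in \citet{dg20}.

\begin{lemma}\label{lem:rotate}
Let $f$ be as in Definition~\ref{def:hard}, and suppose that $\delta/B\le r/\sqrt N$ and $\eps/G\le\theta/(20\Lambda)$. In a dimension polynomial in $N,\Lambda,r,1/\theta,1/\xi$, there is a distribution over convex, $G$-Lipschitz functions on which any algorithm making $T$ local queries outputs a $(\delta,\eps)$-stationary point with probability at most $1/10$. Each function has a minimizer of norm $B$ and suboptimality at most $GB/(2\Lambda\sqrt N)$ at the origin.
\end{lemma}

\begin{proof}
Let $\rho=\sqrt N+20(1+\Lambda r)/\theta$, so that $\rho\ge20r$ and $\Lambda\rho\ge1$. Let $U\in\R^{d\times N}$ have uniformly random orthonormal columns $u_1,\dots,u_N$, and define
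\[
F(x)=\max\{f(U^\top x),\ 2\Lambda(\nrm x-\rho)\}.
\]
This function is convex, $2\Lambda$-Lipschitz, and non-negative, with $F(-U\one)=0$ and $F(0)\le1$. Its second branch is active only if $\nrm x\ge\rho$. Since $f(U^\top x)\le1+\Lambda\nrm x$, its first branch is active only if $\nrm x\le3\rho$.

\emph{Stationary points of $F$.} We claim that if $x$ is $(r,\theta/10)$-stationary for $F$, then $\nrm x\le4\rho$ and $U^\top x$ is $(r,\theta)$-stationary for $f$. The certifying vector has the form
\[
v=\omega Ua+2(1-\omega)\Lambda\nu,\qquad\omega\in[0,1].
\]
Here $a$ is a convex combination of vectors $a'\in\partial f(U^\top x')$, and $\nu$ is a convex combination of vectors $x'/\nrm{x'}$. The points $x'$ lie within $r$ of $x$, and the corresponding branch is active at each. For near-stationarity there is only one point $x'$.

If $\omega=1$, the claim is immediate. Otherwise $\nrm x\ge\rho-r\ge\max\{3r,\rho/2\}$, and so
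\[
\ip{\nu}{x/\nrm x}\ge\frac{\nrm x-r}{\nrm x+r}\ge\frac12 .
\]
Convexity gives $\ip{Ua'}{x}\ge f(U^\top x')-f(0)-\Lambda r\ge-1-\Lambda r$. Hence
\[
\theta/10\ \ge\ \ip{v}{x/\nrm x}\ \ge\ (1-\omega)\Lambda-\theta/10 .
\]
Thus $(1-\omega)\Lambda\le\theta/5$, which gives $\omega\ge4/5$ and $\omega\nrm a\le\theta/10+2\theta/5$. So $\nrm a\le\theta$. The first branch is active at some $x'$, so $\nrm x\le4\rho$. This proves the claim.

\emph{Progress.} Define $F_t$ like $F$, but with coordinates $t+1,\dots,N$ of $U^\top x$ set to zero. Consider the run in which the $t$th query $x_t$ is answered using $F_t$, and call its output $x_{T+1}$. Then $x_t$ is a function of $u_1,\dots,u_{t-1}$ and the algorithm's coins. Given these, each $u_s$ with $s\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. A coordinate of a uniform unit vector in $\R^k$ has magnitude at least $z$ with probability at most $2e^{-kz^2/2}$ \citep{ball97}. Therefore
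\[
\mathbb P\big(\nrm{x_t}\le4\rho,\ |\ip{u_s}{x_t}|\ge\xi\big)\le2\exp\big(-(d-N)\xi^2/(32\rho^2)\big).
\]
Take $d=N+\lceil32\rho^2\xi^{-2}\log(20N^2)\rceil$. With probability at least $9/10$, every $t\le T+1$ satisfies $\nrm{x_t}>4\rho$ or $U^\top x_t\in O_t$. In either case $F=F_t$ near $x_t$, so by induction this run coincides with the run on $F$. By the claim and (b), its output is not $(r,\theta/10)$-stationary for $F$.

The lemma follows by passing to $x\mapsto\frac{GB}{2\Lambda\sqrt N}F(\sqrt Nx/B)$.
\end{proof}

\section{A Long Chain with Bounded Slopes}\label{app:chain}

Each function below is the maximum of a compact family of affine functions, which we call its \emph{pieces}. A piece is \emph{active} at a point if it attains the maximum there. The subdifferential is the convex hull of the gradients of the active pieces.

\begin{lemma}\label{lem:chain}
For an integer $J\ge2$, let $n=J^2$ and $\alpha=e^{-6J}$. There is a maximum of pieces $h:\R^n\to\R$ with the following properties.
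\begin{enumerate}
\item[(H1)] Every piece has a gradient $g\in[0,1]^n$ with $\nrm g\le\sqrt2$. In particular, $h$ is non-decreasing.
\item[(H2)] If $y_k\ge-\alpha$ and $y_s\le\alpha$ for all $s>k$, then every piece active at $y$ has gradient supported on $[k]$.
\item[(H3)] If $y_n\ge-\alpha$ and $\ell$ is a convex combination of pieces with $\ell(y)\ge h(y)-\alpha$, then $\nrm{\nabla\ell}>1/8$.
\item[(H4)] $h\ge0$, $h(-\one)=0$, and $h(0)\le1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q=e^{-1/J}$. For a non-negative $J\times n$ array $\mu$, let $g(\mu)$ be its vector of column sums. For $i\in[J]$ and $t\in[n]$, define the loads and penalties
\[
W_{i,t}(\mu)=\sum_{s\ge t}\mu_{i,s}+\sum_{j<i}\sum_{s\ge t}q^{2^{i-j}(s-t)}\mu_{j,s},
\qquad
P_i(\mu)=\max_{t\in[n]}\ q^t\big(W_{i,t}(\mu)-1\big)_+ ,
\]
and the concave function
\[
\Phi(\mu)=\sum_{j,s}4^{-j}q^s\mu_{j,s}-\sum_i4^{-i}P_i(\mu).
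\]
We call the first sum the reward. Let $\mathcal K_t$ be the set of non-negative arrays whose column sums satisfy $\sum_{s<t}g_s^2\le1$, $g_t\le1$, and $g_s=0$ for $s>t$. Set
\[
h(y)=\max_{t\in[n]}\ \max_{\mu\in\mathcal K_t}\ \ip{g(\mu)}{y}+\Phi(\mu)-2n\alpha(t-1).
\]
Property (H1) holds by definition.

\emph{Proof of (H2).} Take a piece $(t,\mu)$ with $t>k$, and write $g=g(\mu)$. We construct a piece that is strictly larger at $y$, in two steps that do not decrease $\Phi$.

First, in each row, move all mass from the columns $s>k$ to column $k$. With $D_j=\sum_{s>k}(1-q^{s-k})\mu_{j,s}$, the reward increases by $q^k\sum_j4^{-j}D_j$. The loads $W_{i,t'}$ with $t'>k$ become zero. For $t'\le k$, the load $W_{i,t'}$ increases by
\[
\sum_{j<i}q^{2^{i-j}(k-t')}\sum_{s>k}\big(1-q^{2^{i-j}(s-k)}\big)\mu_{j,s}\ \le\ q^{k-t'}\sum_{j<i}2^{i-j}D_j ,
\]
because $1-z^a\le a(1-z)$ for $z\in[0,1]$ and $a\ge1$. Hence $\sum_i4^{-i}P_i$ increases by at most
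\[
q^k\sum_jD_j\sum_{i>j}4^{-i}2^{i-j}\le q^k\sum_j4^{-j}D_j ,
\]
and $\Phi$ does not decrease.

Second, while the sum $\sigma$ of column $k$ exceeds $1$, take the largest $i$ with $\mu_{i,k}>0$ and lower this entry by $\beta=\min\{\mu_{i,k},\sigma-1\}$. Before the change $W_{i,k}=\sigma$, so $P_i\ge q^k\beta$. The change lowers $q^{t'}(W_{i,t'}-1)$ by $q^{t'}\beta\ge q^k\beta$ for every $t'\le k$. So $P_i$ falls by at least $q^k\beta$, which covers the lost reward $4^{-i}q^k\beta$. No other penalty increases. This process stops after at most $J$ changes.

The resulting array $\mu'$ lies in $\mathcal K_k$, and its $k$th column sum is $\min\{1,\sum_{s\ge k}g_s\}\ge g_k$. The assumptions on $y$ give $\ip{g(\mu')-g}{y}\ge-n\alpha$. Replacing $t$ by $k$ gains at least $2n\alpha$. So $(k,\mu')$ is strictly larger at $y$, and $(t,\mu)$ is not active.

\emph{Proof of (H3).} Let $\mu$ be the corresponding convex combination of arrays, with rows $\mu_1,\dots,\mu_J$, and let $g=g(\mu)=\nabla\ell$. Concavity gives $\ell(y)\le\ip gy+\Phi(\mu)$. Suppose that $\nrm g\le1/8$.

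In the second sum defining $W_{i,t}$, the terms with $s=t$ total at most $g_t\le\nrm g$. For the other terms we use the Cauchy--Schwarz inequality and $\sum_{s\ge1}q^{2as}\le J/(2a)$. This gives
\[
\max_tW_{i,t}(\mu)\le\nrm{\mu_i}_1+\nrm g+\sqrt{J/2}\ \sum_{j<i}2^{-(i-j)/2}\nrm{\mu_j}.
\]
Since $\mu\ge0$, we have $\sum_i\nrm{\mu_i}_1=\nrm g_1\le J\nrm g$ and $\sum_j\nrm{\mu_j}\le\sqrt J\,\nrm g$. Also $2^{-1/2}\sum_{a\ge1}2^{-a/2}<2$. Summing over $i$,
\[
\sum_i\max_tW_{i,t}(\mu)\le4J\nrm g\le J/2 .
\]
So some row $i$ has all of its loads at most $1/2$. Add $1/2$ to $\mu_{i,n}$. The new array lies in $\mathcal K_n$, and the reward increases by $4^{-i}q^n/2$. The penalty $P_i$ stays zero, the earlier penalties are unchanged, and each later penalty increases by at most $q^n/2$. Thus $\Phi$ increases by at least $4^{-i}q^n/3\ge(4e)^{-J}/3$, and
\[
h(y)\ \ge\ \ell(y)+\tfrac13(4e)^{-J}-\tfrac12\alpha-2n^2\alpha\ >\ \ell(y)+\alpha .
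\]
The last step uses $4e<e^{2.4}$ and $3(2J^4+3/2)\le7J^4<e^{3.6J}$. This contradicts the assumption on $\ell$.

\emph{Proof of (H4).} The piece $(1,0)$ is identically zero, so $h\ge0$. Since $\Phi(\mu)\le\nrm{g(\mu)}_1/4$, we have $h(-\one)=0$. By (H2) with $k=1$, a piece active at $0$ has $\nrm g_1\le1$, so $h(0)\le1/4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix $J,n,\alpha,h$ from Lemma~\ref{lem:chain} and an integer $m\ge1$. Let $I_k=\{(k-1)m+1,\dots,km\}$ be the $k$th block, and let $T=(n-1)m$. On $O_{T+1}$, every coordinate in $I_n$ has magnitude below $\xi$. By (H1), $h-\ell$ is $2\sqrt2$-Lipschitz for each piece $\ell$ of $h$.

The first construction places the maximum function of \citet{ny83} in each block.

\begin{lemma}\label{lem:max}
Let $N=nm$ and $\gamma=\alpha/(4N)$. There is a $\sqrt2$-Lipschitz function $f_1$ on $\R^N$ that, with tolerance $\xi=\gamma/2$ and $\theta=1/(8\sqrt m)$, is $(T,\alpha\sqrt m/2,\theta)$-hard for near-stationarity and $(T,\alpha/3,\theta)$-hard for Goldstein stationarity.
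\end{lemma}

\begin{proof}
Let $z_k(w)=\max_{t\in I_k}(w_t-\gamma t)$ and $f_1=h\circ z$. Since $h$ is non-decreasing, $f_1$ is a maximum of pieces, each given by a piece $\ell$ of $h$ and indices $t_k\in I_k$. With $g=\nabla\ell$, such a piece has gradient $\sum_kg_k\be_{t_k}$, of norm at most $\sqrt2$. If it is active at $w$, then $\ell$ is active at $z(w)$, and $t_k$ attains $z_k(w)$ whenever $g_k>0$. The conditions on the values of $f_1$ follow from (H4).

Let $w\in O_t$ with $t\in I_k$. Then $z_k(w)\ge-\xi-\gamma N\ge-\alpha$, and $z_{k'}(w)\le\alpha$ for $k'>k$. By (H2), active pieces do not involve later blocks. Moreover, $w_s-\gamma s<w_t-\gamma t$ for $s>t$. Their gradients are thus supported on $[t]$, which proves (a).

For (b), let $w\in O_{T+1}$. The block sums of a convex combination $v$ of piece gradients form the gradient $\bar g$ of the corresponding combination of pieces of $h$. So $\nrm v\ge\nrm{\bar g}/\sqrt m$, and it suffices to check the hypotheses of (H3).

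For near-stationarity, let $\nrm{w'-w}\le\alpha\sqrt m/2$. The average of $w'$ over $I_n$ is at least $-\xi-\alpha/2$, so $z_n(w')\ge-\alpha$. Hence (H3) applies at $z(w')$ to any combination of pieces active there.

For Goldstein stationarity, note that $z$ is $1$-Lipschitz. If $\nrm{w'-w}\le\alpha/3$, a piece active at $z(w')$ is within $2\sqrt2\alpha/3<\alpha$ of $h$ at $z(w)$. Hence (H3) applies at $z(w)$ to any combination of such pieces.
\end{proof}

The second construction gains a factor of order $\sqrt m$ in the Goldstein radius.

\begin{lemma}\label{lem:robust}
Let $N=(n+1)m$ and $\gamma=\alpha/(4N)$. There is a $70\sqrt J$-Lipschitz function $f_2$ on $\R^N$ that is $\big(T,\alpha\sqrt m/8,1/(96\sqrt m)\big)$-hard for Goldstein stationarity, with tolerance $\xi=\gamma/(140\sqrt{JN})$.
\end{lemma}

\begin{proof}
\emph{Construction.} For $k\in[n]$, let
\[
z_k(w)=\max_{t\in I_k}\frac1m\sum_{s=t}^{t+m-1}w_s,\qquad f_0=h\circ z .
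\]
Since $z_k$ depends only on $I_k\cup I_{k+1}$, the map $z$ is $\sqrt{2/m}$-Lipschitz. A piece $L$ of $f_0$ consists of a piece $\ell$ of $h$ and one window starting in each block, and it satisfies $L\le\ell\circ z$. Its gradient $a$ spreads the $k$th coordinate of $\nabla\ell$ evenly over the $k$th window. Every index lies in at most two windows, so $0\le a_s\le2/m$. Also $\nrm a\le2/\sqrt m$.

Let $\mathcal B_t$ be the set of vectors in $\R^N$ that have entries in $[0,2/m]$ and are supported on $\{s:t\le s<t+3m\}$. Their entries sum to at most $6$. Define
\[
\pi_t(w)=\max_{b\in\mathcal B_t}\ip{48\be_t-b}{w}=48w_t+\frac2m\sum_{t\le s<t+3m,\ s\le N}(-w_s)_+ .
\]
Write $w^{<\tau}$ for $w$ with the coordinates $s\ge\tau$ set to zero, and put $w_{N+1}=0$. For $\tau\in[N+1]$ and $S\subseteq[\tau-1]$ with $|S|\le J$, let
\[
\varphi_{\tau,S}(w)=f_0(w^{<\tau})+\sum_{t\in S}\pi_t(w^{<\tau})+48w_\tau,
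\qquad
f_2(w)=\max_{\tau,S}\ \varphi_{\tau,S}(w)+\gamma(N+1-\tau).
\]

\emph{Basic properties.} For $b_t\in\mathcal B_t$, Young's convolution inequality gives $\nrm{\sum_{t\in S}b_t}\le6\sqrt J$. So each $\varphi_{\tau,S}$ is convex, with Lipschitz constant at most $2+48\sqrt{J+1}+6\sqrt J\le70\sqrt J$. The choice $(N+1,\emptyset)$ shows that $f_2\ge f_0\ge0$. Also $f_2(0)\le1/4+\gamma N\le1$. At $-\one$, every $\pi_t$ term is negative, and every choice with $\tau\le N$ has value at most $1/4-48+\gamma N<0$. Hence $f_2(-\one)=0$.

\emph{Proof of (a).} Let $w\in O_t$ and $\tau>t$. The functions $\varphi_{\tau,S}$ and $\varphi_{t,S\cap[t-1]}$ agree at $w^{<t}$. At $w$ they therefore differ by less than $140\sqrt J\cdot\xi\sqrt N=\gamma$, so $(\tau,S)$ does not attain the maximum. Thus all subgradients at $w$ are supported on $[t]$.

\emph{Gradients of active pieces.} A piece of $f_2$ that is active at a point $w'$ consists of a maximizing pair $(\tau,S)$, a piece $L$ of $f_0$ active at $w'^{<\tau}$, and vectors in $\mathcal B_t$ for $t\in S$. Let $a=\nabla L$, and let $\ell$ be the underlying piece of $h$, which is active at $z(w'^{<\tau})$.

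Suppose that $\tau\in I_k$. Then $z_{k'}(w'^{<\tau})=0$ for all $k'>k$. By (H2), or trivially if $k\ge n$, the gradient $\nabla\ell$ vanishes beyond coordinate $k+1$. So $a$ vanishes beyond block $k+2$, and
\begin{equation}\label{eq:tail}
a-a^{<\tau}\in\mathcal B_\tau .
\end{equation}
Each $\mathcal B_t$ is closed under setting coordinates to zero. The gradient of every active piece, including those with $\tau=N+1$, therefore has the form
\begin{equation}\label{eq:form}
a+\sum_{t\in(S\cup\{\tau\})\cap[N]}(48\be_t-b_t),\qquad b_t\in\mathcal B_t .
\end{equation}

Call the piece \emph{saturated} if $|S|=J$. We claim that an unsaturated piece active at $w'$ satisfies
\begin{equation}\label{eq:unsat}
\ell(z(w'))\ge h(z(w'))-\gamma N .
\end{equation}
This is clear if $\tau=N+1$. Otherwise, compare $(\tau,S)$ with the admissible pair $(N+1,S\cup\{\tau\})$. Since $\pi_t(w'^{<\tau})\le\pi_t(w')$ for $t<\tau$, the comparison gives
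\[
f_0(w'^{<\tau})\ge f_0(w')+\big(\pi_\tau(w')-48w'_\tau\big)-\gamma N .
\]
By \eqref{eq:tail} and the definition of $\pi_\tau$,
\[
L(w')=f_0(w'^{<\tau})+\ip{a-a^{<\tau}}{w'}\ge f_0(w'^{<\tau})-\big(\pi_\tau(w')-48w'_\tau\big).
\]
These two inequalities and $L\le\ell\circ z$ prove \eqref{eq:unsat}.

\emph{Proof of (b).} Let $w\in O_{T+1}$, so that $z_n(w)\ge-\xi\ge-\alpha$. Let $v$ be a convex combination of gradients of pieces that are active at points within $\alpha\sqrt m/8$ of $w$.

Suppose that the saturated pieces have total weight at least $1/2$. Each vector \eqref{eq:form} has coordinate sum at least $42|S|$. So $\nrm v\ge21J/\sqrt N>1/\sqrt m$.

Otherwise the unsaturated pieces have total weight more than $1/2$. By \eqref{eq:unsat}, each of their underlying pieces $\ell$ satisfies
\[
h(z(w))-\ell(z(w))\le\frac\alpha4+2\sqrt2\cdot\sqrt{\frac2m}\cdot\frac{\alpha\sqrt m}{8}<\alpha .
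\]
Let $\bar g$ be the average of their gradients $\nabla\ell$, with the weights renormalized. By (H3), $\nrm{\bar g}>1/8$. Define $V\in\R^N$ to take the constant value
\[
V^{(k)}=\sum_{k'\in[n]}2^{-|k-k'|}\,\bar g_{k'}
\]
on $I_k$, for $k\in[n+1]$. Young's inequality gives $\nrm V\le3\sqrt m\,\nrm{\bar g}$.

If $t\in I_k$, then $b_t$ is supported on blocks $k,\dots,k+3$, where $V$ is at most $8V^{(k)}$. So $\ip{48\be_t-b_t}{V}\ge0$. Also, $V$ is at least $\bar g_k/2$ on $I_k\cup I_{k+1}$, so $\ip aV\ge\ip{\nabla\ell}{\bar g}/2\ge0$. Averaging \eqref{eq:form} and discarding the saturated pieces gives $\ip vV\ge\nrm{\bar g}^2/4$. Therefore
\[
\nrm v\ge\frac{\nrm{\bar g}}{12\sqrt m}>\frac{1}{96\sqrt m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\log(B/\delta)=L_0+L_1$, where
\[
L_0=\log\min\{B/\delta,\ G/\eps\},\qquad L_1=\log_+\frac{\eps B}{G\delta}.
\]
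We apply Lemma~\ref{lem:rotate} in three ways. Each time, $m$ is the largest integer for which $\eps/G\le\theta/(20\Lambda)$, and the resulting bound is $T=(J^2-1)m$. For $C$ large enough, $m\ge1$ and $J\ge2$ in every case.

\begin{enumerate}
\item For near-stationarity, use Lemma~\ref{lem:max} with $J=\lfloor\frac17\log(B/\delta)\rfloor$ and $m=\lfloor G^2/(51200\,\eps^2)\rfloor$. Then $r/\sqrt N=\alpha/(2J)\ge e^{-7J}\ge\delta/B$, and $T=\Omega(T_{\rm near})$.

\item For Goldstein stationarity with $L_1\ge14$, use Lemma~\ref{lem:max} with the same $m$ and $J=\lfloor L_1/7\rfloor$. Then $r/\sqrt N=\alpha/(3J\sqrt m)\ge e^{-7J}\eps/G\ge\delta/B$, and $T=\Omega(L_1^2G^2/\eps^2)$.

\item For Goldstein stationarity with any $L_1$, use Lemma~\ref{lem:robust} with $J=\lfloor L_0/8\rfloor$ and $m=\lfloor G^2/(134400^2J\eps^2)\rfloor$. Then $r/\sqrt N\ge\alpha/(8\sqrt2J)\ge e^{-8J}\ge\delta/B$, and $T=\Omega(L_0G^2/\eps^2)$.
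\end{enumerate}

If $L_1<14$, then $L_0+L_1+L_1^2=O(L_0)$, and the third bound is $\Omega(T_{\rm gold})$. If $L_1\ge14$, the larger of the second and third bounds is $\Omega(T_{\rm gold})$. In each case $G/\eps=O(\Lambda\sqrt m)$, so the suboptimality at the origin is $O(\eps B)$. All parameters are polynomial in $m$ and $e^J$, which gives the stated dimension.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Assume $G=1$. For the analysis, identify an entry $g_i\in\partial F(y_i)$ with the affine minorant $\ell_i(y)=F(y_i)+\ip{g_i}{y-y_i}$ of $F$. For a table $\ell$ of size $N$, anchors $c_i=x+p_i$, and stepsize $\eta$, define
\[
D(\ell)=\frac1N\sum_i\ell_i(c_i)-\frac\eta2\nrm{\bar g}^2,
\qquad
P=\min_v\ \frac1N\sum_iF(c_i+v)+\frac{\nrm v^2}{2\eta}.
\]
For every $v$,
\begin{equation}\label{eq:square}
\frac1N\sum_i\ell_i(c_i+v)+\frac{\nrm v^2}{2\eta}=D(\ell)+\frac{\nrm{v+\eta\bar g}^2}{2\eta}.
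\end{equation}
Hence the gap $\Gamma=P-D(\ell)$ is non-negative for every table of affine minorants. Applying this to the entrywise combination $(1-s)\ell+s\ell'$ of two tables gives
\begin{equation}\label{eq:mix}
(1-s)D(\ell)+sD(\ell')+s(1-s)\frac\eta2\nrm{\bar g-\bar g'}^2\le P\qquad\text{for }s\in[0,1].
\end{equation}
Refreshing entry $i$ at $y=c_i-\eta\bar g$, with answer $g_i'$, changes $D$ by exactly
\begin{equation}\label{eq:refresh}
\frac{F(y)-\ell_i(y)}{N}-\frac{\eta}{2N^2}\nrm{g_i'-g_i}^2 .
\end{equation}
We write $|g|^2=\frac1N\sum_i\nrm{g_i}^2$ and track the potential
\[
\Psi=\nrm{\bar g}^2+32\,\Gamma/\eta .
\]

\begin{lemma}\label{lem:stage}
Consider one stage with parameter $\lambda$ on a table of size $N\ge2$, and mark quantities at its end by $+$. Conditionally on the state before the stage,
\[
\E\big[\Psi^+-\lambda|g^+|^2\big]\le\Psi-\lambda|g|^2+\Big(\frac\kappa N-\lambda\Big)\E|g^+-g|^2 .
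\]
\end{lemma}

\begin{proof}
Let $\eta$ be the stepsize after halving. Thus $D$, $P$, $\Gamma$, and $\Psi$ refer to the old anchors and to stepsize $2\eta$. We bound the gain $I=D^+(\ell^+)-D^+(\ell)$ from both sides. Write $d=\bar g^+-\bar g$.

\emph{Upper bound on the gain.} By \eqref{eq:stage}, every table $\ell'$ satisfies
\[
(D^+-D)(\ell')=-\frac{3\eta}2\ip{\bar g'}{\bar g}+\frac{\lambda\eta}{2N}\sum_i\ip{g_i'}{g_i}+\frac\eta2\nrm{\bar g'}^2 .
\]
Subtracting the value at $\ell$ from the value at $\ell^+$ gives
\[
I-\big(D(\ell^+)-D(\ell)\big)
=-\frac\eta4\big(\nrm{\bar g^+}^2-\nrm{\bar g}^2\big)+\frac{3\eta}4\nrm d^2
+\frac{\lambda\eta}4\big(|g^+|^2-|g|^2-|g^+-g|^2\big).
\]
Inequality \eqref{eq:mix}, with $s=1/4$ and stepsize $2\eta$, says that $D(\ell^+)-D(\ell)\le4\Gamma-\frac{3\eta}4\nrm d^2$. Therefore
\begin{equation}\label{eq:Iup}
I\le4\Gamma-\frac\eta4\big(\nrm{\bar g^+}^2-\nrm{\bar g}^2\big)+\frac{\lambda\eta}4\big(|g^+|^2-|g|^2-|g^+-g|^2\big).
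\end{equation}

\emph{Lower bound on the gain.} Let $\Gamma_t$ be the gap for the new anchors and stepsize after $t$ refreshes, so that $\Gamma^+=\Gamma_{3N}$ and $I=\Gamma_0-\Gamma^+$. Let $\zeta_t$ be the change in the entry's subgradient at the $t$th refresh. By \eqref{eq:square} with $v$ equal to $-\eta$ times the current average, the mean over $i$ of the quantity $F(y)-\ell_i(y)$ in \eqref{eq:refresh} is at least the current gap. Hence
\[
\E\Gamma_t\le\Big(1-\frac1N\Big)\E\Gamma_{t-1}+\frac{\eta}{2N^2}\E\nrm{\zeta_t}^2 .
\]
Let $Z=\frac{\eta}{2N^2}\sum_t\E\nrm{\zeta_t}^2$. Since $e^{-3}<1/9$, we get $\E\Gamma^+\le\Gamma_0/9+Z$, and so
\begin{equation}\label{eq:Ilow}
\E I\ge8\,\E\Gamma^+-9Z .
\end{equation}

To bound $Z$, let $a_t$ be the squared distance between the answer of the $t$th refresh and the value of that entry at the start of the stage. Then $\nrm{\zeta_t}^2\le2a_t+2a_{t'}$, where $t'$ is the previous refresh of the same entry in this stage, and the second term is absent if there is none. Thus $\sum_t\nrm{\zeta_t}^2\le4\sum_ta_t$.

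On the other hand, $N|g^+-g|^2$ is the sum of $a_t$ over those $t$ whose index is not drawn again in the stage. Given the first $t$ refreshes, this event has probability at least $(1-1/N)^{3N}\ge1/64$. So $\sum_t\E a_t\le64N\,\E|g^+-g|^2$, and
\[
Z\le\frac{128\,\eta}{N}\,\E|g^+-g|^2 .
\]
Combine this with \eqref{eq:Iup} and \eqref{eq:Ilow}, and multiply by $4/\eta$. Since $16\Gamma/\eta=32\Gamma/(2\eta)$ and $4\cdot9\cdot128=\kappa$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\chi=10^{-6}\eps^2$, so that $1/M\le\chi$. We follow $\Psi$ through the five steps.

\emph{Step 1.} The query points are $y_i=-(\eta_0/M_1)\sum_{j<i}g_j$. Expanding $\nrm{\bar g}^2$ gives
\[
D(\ell)=\frac1{M_1}\sum_iF(y_i)-\frac{\eta_0}{2M_1}|g|^2\ge\inf F-\frac{\eta_0}{2M_1}.
\]
Let $\beta=\eps B+B^2/(2\eta_0)+\eta_0/(2M_1)$. Then $F(u)+\nrm u^2/(2\eta_0)\le D(\ell)+\beta$. This gives $\Gamma\le\beta$ and, by \eqref{eq:square}, $\nrm{u+\eta_0\bar g}^2\le2\eta_0\beta$. So $\nrm{\bar g}^2\le2B^2/\eta_0^2+4\beta/\eta_0\le8\beta/\eta_0$, and $\Psi\le40\beta/\eta_0\le80\chi$.

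\emph{Step 2.} Since $|g^+-g|^2\le4$, Lemma~\ref{lem:stage} shows that $\E\Psi$ grows by at most $4\kappa K_1/M_1\le4\kappa\chi$ in total.

\emph{Step 3.} All anchors are equal, so $P$ does not change. The average of the $\ell_i(c_i)$ is preserved in expectation, and $\E\nrm{\bar g}^2$ grows by at most $1/M$. Hence $\E\Psi$ grows by at most $17/M\le17\chi$.

\emph{Step 4.} With $\lambda=\kappa/M$, Lemma~\ref{lem:stage} says that $\E[\Psi-\lambda|g|^2]$ does not increase. Since $0\le|g|^2\le1$, all of these stages together increase $\E\Psi$ by at most $\lambda\le\kappa\chi$.

At this point $\E\Psi\le(97+5\kappa)\chi$, so $\E[2\Psi+16/M]\le46290\chi<\eps^2/20$. By Markov's inequality, with probability at least $19/20$,
\begin{equation}\label{eq:good}
2\Psi+16/M\le\eps^2 .
\end{equation}
Assume this event, and let $\bar g,\Gamma,\Psi$ keep their values from the end of Step~4.

\emph{Step 5.} By \eqref{eq:refresh}, each refresh lowers $D$ by at most $2\eta/M^2$. Every table $\ell'$ that occurs in this step thus has gap at most $\Gamma+2\eta/M$. Inequality \eqref{eq:mix} with $s=1/2$ gives $\nrm{\bar g'-\bar g}^2\le8\Gamma/\eta+8/M$. Therefore
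\[
\nrm{\bar g'}^2\le2\Psi+16/M\le\eps^2 .
\]
The offsets change only in Step~4, and the stepsizes there sum to at most $2^{-K_1}\eta_0\le\delta/\eps^2$. So $\nrm{p_i}\le\kappa\delta/(2M\eps^2)\le\delta/2$. Also $\eta\nrm{\bar g'}\le\delta/2$ by the choice of $K$. Every query in Step~5 is thus within $\delta$ of $x$. The final table consists of the answers to these queries, and their average has norm at most $\eps$. So $x$ is $(\delta,\eps)$-Goldstein stationary.

The number of queries is
\[
M_1(1+3K_1)+M\big(3(K-K_1)+1\big)=O\big(\eps^{-2}((K_1+1)^2+K)\big).
\]
Since $K_1=O(1+\log_+(\eps B/\delta))$ and $K=O(\log(B/\delta))$, this is $O(T_{\rm gold})$.

\emph{Near-stationarity.} If $K_1$ is replaced by $K$, the count becomes $O(T_{\rm near})$. The bound \eqref{eq:good} still holds with probability at least $19/20$, and all offsets are zero. Let $v$ attain the minimum in the definition of $P$, so that $-v/\eta\in\partial F(x+v)$. By \eqref{eq:square}, $\nrm{v+\eta\bar g}^2\le2\eta\Gamma$. Hence
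\[
\nrm{v/\eta}^2\le2\nrm{\bar g}^2+4\Gamma/\eta\le2\Psi\le\eps^2
\qquad\text{and}\qquad
\nrm v\le\eta\eps\le\delta .
\]
So $x$ is $(\delta,\eps)$-near-stationary.
\end{proof}

\end{document}
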